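# Provable Guarantees for Projection Pursuit and Proper Agnostic Learning with Augmentation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many problems ask for the best low-dimensional projection of a dataset. Examples are training a network with a narrow first layer, fitting an intersection of halfspaces to noisy labels, and computing Tukey depth. These problems are NP-hard in the worst case, and known approximation schemes need Gaussian or product data, or are specific to a single halfspace. We give one polynomial-time approximation scheme for all of them. It assumes only that the data are a bounded mixture of distributions with well-connected *augmentation graphs*, which covers every isotropic log-concave distribution. The algorithm minimizes the spectral contrastive loss over low-degree polynomials. The minimizer either cuts the data or certifies a spectral gap, and we prove that a gap allows us to list, up to small error, every low-dimensional distribution that a projection can produce. To our knowledge, this gives the first polynomial-time approximation schemes for proper agnostic learning of intersections of halfspaces, and for Tukey depth, under arbitrary log-concave distributions.

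## 1 Introduction

Projection pursuit searches for a matrix $U\in\mathbb R^{d\times r}$, with $r$ small, that optimizes a criterion of the projected data $U^\top x$ (Friedman and Tukey, 1974; Huber, 1985). When the data carry labels, this includes empirical risk minimization for any model that reads its input through $r$ linear forms. The problem is nonconvex, and it is NP-hard even for a network with three nodes (Blum and Rivest, 1992).

Distributional assumptions help when any predictor is acceptable. Under a log-concave distribution, polynomial regression competes with the best function of $r$ halfspaces, in polynomial time for every fixed $r$ and accuracy (Kalai et al., 2008; Kane et al., 2013). It does not find the halfspaces. Algorithms that do find them, called *proper* learners, are known for Gaussian data (Diakonikolas et al., 2021a; Tikhonov and Vasilyan, 2026) and for one halfspace under log-concave data (Zheng, 2026).

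Gaussian data are easier because all unlabeled projections have the same law, so only the few directions that correlate with the labels matter. A general log-concave distribution can have many non-Gaussian directions, and the optimum may use any of them. This paper answers the following question affirmatively.

> For fixed $r$ and $\varepsilon$, can an $\varepsilon$-optimal $r$-dimensional projection of log-concave data, with arbitrary labels and an arbitrary bounded Lipschitz criterion, be found in polynomial time?

Our starting point is the work of HaoChen, Wei, Gaidon and Ma (2021) on self-supervised learning. They describe a distribution by its augmentation graph, which joins two random perturbations of the same datapoint, and they assume that this graph has few clusters. A sample of polynomial size gives a nearly disconnected graph. Their key observation is that the population spectrum is nevertheless accessible by minimizing a *spectral contrastive loss* over a parametric class of features.

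We take the features to be polynomials of constant degree and use both possible outcomes of the minimization. An eigenvalue close to $1$ gives a feature along which the data can be cut or cleaned. If there is no such eigenvalue, the resulting spectral gap bounds certain flattenings of the cumulant tensors. We show that any constant number of polynomial equations with such bounded flattenings can be solved approximately in polynomial time. Applying this to the moments of $U^\top x$ finds the projection.

Our contributions are the following.

1. For a bounded mixture of well-connected distributions, we compute a polynomial-size list of projections that approximates every labeled projection of the data (Theorem 3.5). On an arbitrary dataset, the algorithm either rejects or, with high probability, returns a correct list.
2. We deduce approximation schemes for training narrow networks to global optimality (Corollary 3.6) and for proper agnostic learning of any Boolean function of $r$ halfspaces (Theorem 3.7).
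3. We deduce approximation schemes for Tukey depth and for the largest directional moments of a log-concave distribution (Theorem 3.8).

The exponent of the running time depends on the accuracy and the other fixed parameters. It is large, and one compactness step leaves it non-explicit. Some dependence on the accuracy is necessary for statistical query algorithms, even for one halfspace under the Gaussian distribution (Diakonikolas et al., 2021b).

## 2 Additional related works

**Works on finding projections.** Diaconis and Freedman (1984) show that most projections of high-dimensional data are nearly Gaussian. For product distributions the exceptions come from a few large coordinates. This is the basis of the critical index method (Servedio, 2007) and of the approximation scheme of Daskalakis et al. (2014). Our decomposition of a direction into a structured part and a Gaussian-like part is an analogue that needs neither independence nor a preferred basis. Vempala (2010) learns intersections of halfspaces under log-concave distributions from noiseless labels. Briend, Lugosi and Oliveira (2025) show that for log-concave data, the usual approximation of Tukey depth by random directions needs exponentially many directions at intermediate depths.

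**Works on moment tensors.** Kothari and Steinhardt (2017) use an iterated Poincaré inequality to certify directional moments up to constant factors. Storozhenko (2026) obtains dimension-free certificates for all log-concave distributions. We find a direction that is optimal up to a factor $1-\varepsilon$. For general distributions, even a constant-factor approximation of the largest fourth moment needs superpolynomial time under the Exponential Time Hypothesis (Barak et al., 2012). Our log-concave corollaries use the recent resolution of the KLS conjecture (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026). The connection between Appell polynomials, cumulants and Poincaré inequalities also appears in that literature. Our main theorem does not depend on KLS.

**Techniques that we borrow.** The cut-or-delete step follows the multifilter of Diakonikolas, Kane and Stewart (2018) and its partitioning form in Diakonikolas et al. (2023). Random contractions are a standard tool in tensor decomposition (Ma, Shi and Steurer, 2016). We analyze them with the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Related uses of small nets appear in Brandão and Harrow (2015) and Eldan (2018). Our greedy step is a weak regularity argument in the style of Frieze and Kannan (1999). Our treatment of quadratic forms is a finite-dimensional relative of the convexity of the joint essential numerical range (Li and Poon, 2009). The accept-or-reject guarantee follows the testable learning model of Rubinfeld and Vasilyan (2023).

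## 3 Projection pursuit on data with few clusters

A dataset $Z$ is a multiset of $n$ labeled points $(x,y)\in\mathbb R^d\times[q]$, where $d\ge\max\{r,2\}$. A *frame* is a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns. We write $Z_U$ for the empirical law of $(U^\top x,y)$, and we compare such laws by

$$
d_{\rm BL}(\nu,\nu')=\sup_\ell\,|\mathbb E_\nu\ell-\mathbb E_{\nu'}\ell|.
$$

The supremum is over functions $\ell:\mathbb R^r\times[q]\to[0,1]$ that are $1$-Lipschitz in the first argument.

For a finite multiset $S$, $\mathbb E_S$ and $\operatorname{Var}_S$ refer to the uniform distribution on $S$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. For a symmetric tensor $T$ of order $j$, we write $T(v)=\langle T,v^{\otimes j}\rangle$, and $T[\cdot]$ denotes partial contraction. We count arithmetic operations on real numbers, and we treat symmetric eigenproblems and Gaussian sampling as polynomial-time primitives.

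### 3.1 Augmentation graph and spectral contrastive loss

Fix a distribution $\mu$ with finite moments and a noise level $b>0$. To augment $x\sim\mu$, draw an exponential variable $s$ with mean $b$ and a standard Gaussian vector $g$, and output the view $\tilde x=(x+\sqrt s\,g,\ s)$. The augmentation graph is the joint law of two conditionally independent views $\tilde x,\tilde x^+$ of the same point. For a scalar feature $f$, the spectral contrastive loss of HaoChen et al. (2021) is

$$
\mathcal L(f)=-2\,\mathbb E[f(\tilde x)f(\tilde x^+)]+\mathbb E[f(\tilde x)^2f(\tilde x^-)^2],
$$

where $\tilde x^-$ is a view of an independent point.

We parameterize features by polynomials $p$, setting $f_p(x,s)=(e^{-s\Delta/2}p)(x)$ with $\Delta$ the Laplacian. Define the energy

$$
\mathcal E^b_\mu(p)=\sum_{j\ge1}b^j\,\mathbb E_\mu\|\nabla^jp\|^2 .
$$

**Lemma 3.1.** *If $p$ is a nonconstant polynomial with $\mathbb E_\mu p=0$, then*

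$$
\min_{c\in\mathbb R}\mathcal L(cf_p)=-\left(\frac{\operatorname{Var}_\mu p}{\operatorname{Var}_\mu p+\mathcal E^b_\mu(p)}\right)^2 .
$$

*Proof.* Given $x$ and $s$, the variable $f_p(\tilde x)$ has mean $p(x)$. By its Hermite expansion, its second moment is $\sum_{j\ge0}s^j\|\nabla^jp(x)\|^2/j!$. Since $\mathbb Es^j=j!\,b^j$, we obtain

$$
\mathcal L(cf_p)=-2c^2\operatorname{Var}_\mu p+c^4\big(\operatorname{Var}_\mu p+\mathcal E_\mu^b(p)\big)^2 .
$$

Minimizing over $c^2$ gives the claim. ∎

Minimizing the loss over centered polynomials of degree at most $D$ therefore maximizes $\operatorname{Var}_\mu p/\mathcal E^b_\mu(p)$. The energy is positive definite on polynomials modulo constants. For an empirical distribution, the minimization is thus a generalized eigenproblem of size at most $(d+1)^D$.

### 3.2 Theoretical guarantees for projection pursuit

**Definition 3.2 (Connected distribution).** A distribution $\mu$ with finite moments is *$B$-connected* if $\operatorname{Var}_\mu p\le\mathcal E^B_\mu(p)$ for every polynomial $p$.

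Equivalently, at noise level $B$, every centered feature $f_p$ has Rayleigh quotient at most $1/2$ for the normalized adjacency operator of the augmentation graph.

**Example 3.3.** A distribution with Poincaré constant at most $B$ is $B$-connected, by the first term of the energy. This includes $\sqrt B$-Lipschitz images of a standard Gaussian. It also includes log-concave distributions, whose Poincaré constant is at most a universal constant times the operator norm of the covariance (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).

Discrete distributions can be connected as well. Suppose $\mu$ on $\{\pm1\}^d$ satisfies $\operatorname{Var}f\le c\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$ with $c\ge1$, as product measures and high-temperature Ising models do. By Taylor's formula and Cauchy–Schwarz, the squared change of $p$ on flipping $x_i$ is at most $2\sum_{j\ge1}4^j(\partial_i^jp(x))^2$. Hence $\mu$ is $4c$-connected.

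**Assumption 3.4 (At most $m$ clusters).** The points of $Z$ consist of an i.i.d. sample from a mixture of $m$ distributions, together with at most $\varepsilon n$ arbitrary additional points. Each component is $B$-connected and has mean of norm at most $\sqrt B$. The labels are arbitrary.

The assumption requires no separation between components and no lower bound on their weights.

**Theorem 3.5 (Main theorem).** *Fix positive integers $m,r,q$ and numbers $B\ge1$ and $\varepsilon\in(0,1/10)$. There are a constant $C$ and a randomized algorithm, running in time $\mathrm{poly}(n)\,d^C$, that either rejects $Z$ or returns a list $\mathcal U$ of at most $d^C$ frames. It has the following properties.*

1. *For every dataset $Z$, with probability at least $0.99$, either the algorithm rejects or*
$$
\text{for every frame }U\text{ there is }U'\in\mathcal U\text{ with }d_{\rm BL}(Z_U,Z_{U'})\le5\varepsilon .
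$$
2. *If Assumption 3.4 holds and $n\ge d^C$, the algorithm rejects with probability at most $0.01$.*

The list is computed before a criterion is chosen, so one list serves for all criteria. The proof is in Section 4.

**Corollary 3.6 (Global training).** *Let $\Theta$ be a fixed compact subset of a Euclidean space. Let $\ell_\theta(t,y)\in[0,1]$ be efficiently computable, continuous in $(\theta,t)$, and $1$-Lipschitz in $t$. Under the conditions of Theorem 3.5(2), one can find in polynomial time, with probability at least $0.98$, a frame $U$ and a parameter $\theta\in\Theta$ that minimize $\mathbb E_Z\,\ell_\theta(U^\top x,y)$ up to additive error $10\varepsilon$.*

Any first layer $W\in\mathbb R^{r\times d}$ factors as $AU^\top$ with $U$ a frame and $\|A\|_{\rm op}=\|W\|_{\rm op}$. After rescaling the loss, the corollary therefore covers any fixed architecture with $r$ first-layer units, norm-bounded weights, Lipschitz activations and a bounded Lipschitz loss.

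### 3.3 Provable instantiation of Theorem 3.5 to log-concave data

Fix $F:\{\pm1\}^r\to\{\pm1\}$. Let $\mathcal H_F$ be the class of functions $F(h_1,\dots,h_r)$, where the $h_i$ are affine halfspaces. Call a mixture with component means $m_i$ and covariances $\Sigma_i$ *$\kappa$-conditioned* if, for all $i$ and $j$,

$$
\Sigma_i\preceq\kappa\Sigma_j\qquad\text{and}\qquad(m_i-m_j)(m_i-m_j)^\top\preceq\kappa\Sigma_j .
$$

A single distribution is always $1$-conditioned.

**Theorem 3.7 (Proper agnostic learning).** *Fix $F,m,\kappa$ and $\varepsilon>0$. Let $(x,y)$ have any distribution on $\mathbb R^d\times\{\pm1\}$ whose $x$-marginal is an unknown $\kappa$-conditioned mixture of $m$ log-concave densities. With $d^{O(1)}$ samples and time, one can find $\hat h\in\mathcal H_F$ such that, with probability at least $0.9$,*

$$
\Pr[\hat h(x)\ne y]\le\inf_{h\in\mathcal H_F}\Pr[h(x)\ne y]+\varepsilon .
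$$

**Theorem 3.8 (Depth and directional moments).** *Fix $\varepsilon>0$ and a positive even integer $l$. Let $X$ be isotropic and log-concave in $\mathbb R^d$. Each of the following can be computed with $d^{O(1)}$ samples and time, with probability at least $0.9$.*

1. *For a given $z$, the Tukey depth $\inf_{\|u\|=1}\Pr[\langle u,X-z\rangle\ge0]$, up to additive error $\varepsilon$.*
2. *A unit vector $\hat u$ with $\mathbb E\langle\hat u,X\rangle^l\ge(1-\varepsilon)\max_{\|u\|=1}\mathbb E\langle u,X\rangle^l$.*

Corollary 3.6 and Theorems 3.7 and 3.8 are proved in Appendix D.

## 4 Analysis framework and proof of the main theorem

The algorithm has three stages. It cuts the data into cells with a spectral gap, expresses the moments of each cell through tensors with bounded flattenings, and lists the values that those tensors can take together. Only the analysis of the first stage uses Assumption 3.4. From now on, $b=40B$.

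### 4.1 From the contrastive loss to cells with a spectral gap

**Definition 4.1 (Certified cell).** A finite multiset $S$ is a *$(\Lambda,R,D)$-cell* if $\|\mathbb E_Sx\|\le R$ and $\operatorname{Var}_Sp\le\Lambda\,\mathcal E^b_S(p)$ for all polynomials $p$ of degree at most $D$.

**Theorem 4.2 (Decomposition).** *There are $\Lambda,R\ge1$ that depend only on $m,B,\varepsilon$, satisfy $R^2\ge b(1+\Lambda)$, and have the following property. For every fixed $D\ge2$, a randomized polynomial-time algorithm returns at most $8m/\varepsilon$ disjoint $(\Lambda,R,D)$-cells contained in its input $Z$. If Assumption 3.4 holds and $n\ge d^C$ for a large enough constant $C$, then with probability at least $0.99$ these cells contain at least $(1-3\varepsilon)n$ points.*

The proof is in Appendix A. It is important that $R$ does not depend on $D$, because we will choose $D$ in terms of $R$. This is why the augmentation uses a random noise variance.

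### 4.2 From a spectral gap to tame tensors

**Definition 4.3 (Tame tensor).** A symmetric tensor of order $j\ge1$ on $\mathbb R^N$ is *tame* if its $N\times N^{j-1}$ flattening has operator norm at most $1$ and, when $j\ge3$, its $N^2\times N^{j-2}$ flattening also has operator norm at most $1$.

A symmetric tensor of Euclidean norm at most $1$ is tame. So is $\sum_ie_i^{\otimes j}$, whose Euclidean norm is $\sqrt N$.

**Lemma 4.4.** *Let $S$ be a labeled $(\Lambda,R,D)$-cell with $D\ge2$ and $R^2\ge b(1+\Lambda)$. Let $K_j$ be the $j$-th cumulant tensor of its points.*

1. *For $1\le j\le D$, the tensor $K_j/((j-1)!\,R^j)$ is tame.*
2. *For each label $a$, there are symmetric tensors $H_{a,j}$ of order $j$, with $\|H_{a,j}\|\le R^j$, such that for all $u$ and all $l\le D$,*
$$
\mathbb E_S\big[\mathbf 1\{y=a\}\langle u,x\rangle^l\big]=\sum_{j=0}^l\frac{l!}{(l-j)!}\,\mathbb E_S\big[\langle u,x\rangle^{l-j}\big]\,H_{a,j}(u).
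$$
3. *For unit $u$ and even $l\le D$, we have $\mathbb E_S\langle u,x\rangle^l\le3\,l!\,R^l$.*

*For fixed $D$, all these tensors are computable in polynomial time.*

The proof is in Appendix B. The conclusion can fail for an undivided mixture. For the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, we have $K_4(u)=\frac34\|u\|^4$, and the two flattenings have norms of order $\sqrt d$ and $d$. The contrastive loss detects this obstruction through the feature $\|x\|^2$.

### 4.3 Matching the values of tame tensors

**Theorem 4.5.** *Fix $k,D$ and $\delta>0$. Given tame tensors $T_1,\dots,T_k$ of order at most $D$ on $\mathbb R^N$, $N\ge2$, a randomized algorithm computes in time $N^{O(1)}$ a list $\mathcal V\subset\mathbb R^N$ with the following property. With probability at least $0.99$, for every $v$ with $\|v\|\le1$ there is $v'\in\mathcal V$ such that $|T_i(v)-T_i(v')|\le\delta$ for all $i$.*

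This is an approximate counterpart, in higher degree, of the algorithm of Barvinok (1993) for a constant number of quadratic equations.

The proof, in Appendix C, runs as follows. Contracting a tame tensor of order at least three with a standard Gaussian vector gives a matrix of norm only $O(\sqrt{\log N})$. A rescaled random contraction therefore imitates the contraction with any given unit vector with inverse polynomial probability. This produces polynomially many test vectors that detect every direction relevant to the tensor. We write $v=a+z$, where $a$ is a short combination of test vectors and $z$ correlates with none of them. The remainder $z$ matters only for the quadratic forms, and it can be replaced by a Gaussian vector with a suitable covariance.

### 4.4 Proof of Theorem 3.5

We need a standard form of the method of moments. A *labeled moment* of a law on $\mathbb R^r\times[q]$ is the expectation of $\mathbf 1\{y=a\}$ times a monomial in $t\in\mathbb R^r$.

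**Lemma 4.6.** *For all $r,q,R,\varepsilon$ there are an even $D\ge2$ and a $\delta_0>0$ with the following property. Suppose $\mathbb E_\nu t_i^l\le3\,l!\,R^l$ for all $i$ and all even $l\le D$, and the labeled moments of $\nu$ and $\nu'$ of degree at most $D$ agree within $\delta_0$. Then $d_{\rm BL}(\nu,\nu')\le\varepsilon$.*

*Proof.* Otherwise, take counterexamples $(\nu_k,\nu'_k)$ for $D=2k$ and $\delta_0=1/k$. The moments of each fixed order are eventually bounded along both sequences. Along a subsequence, both sequences therefore converge weakly, and all their labeled moments converge. The two limits have the same labeled moments. By the growth bound they have finite exponential moments near the origin, so they are equal. This is a contradiction, since $d_{\rm BL}$ metrizes weak convergence. ∎

*Proof of Theorem 3.5.* Take $\Lambda,R$ from Theorem 4.2, and then $D,\delta_0$ from Lemma 4.6. Run the decomposition and let $Z'$ be the union of the cells. Reject if $|Z'|<(1-3\varepsilon)n$. Property (2) follows from Theorem 4.2.

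Suppose the algorithm does not reject. Identify a $d\times r$ matrix $U$ with the vector $v=U/\sqrt r\in\mathbb R^{dr}$, so that frames become unit vectors. For each cell, each label $a$, each $1\le j\le D$ and each $w\in\{0,\dots,D\}^r$, consider the forms

$$
v\mapsto K_j(Uw),\qquad v\mapsto H_{a,j}(Uw),\qquad v\mapsto\|Uw\|^2 .
$$

There are constantly many of them. Composing a tensor of order $j$ with a linear map of norm $c$ multiplies its flattening norms by at most $c^j$. By Lemma 4.4, all these forms become tame after division by a constant.

Apply Theorem 4.5 with a small constant $\delta$. With probability at least $0.99$, every frame $U$ has a listed matrix $\widetilde U$ at which all the forms have the same values up to $O(\delta)$. The implied constants here depend only on the fixed parameters.

Moments are universal polynomials in cumulants. By Lemma 4.4(2), for $l\le D$ the quantity $\mathbb E_{Z'}[\mathbf 1\{y=a\}\langle Uw,x\rangle^l]$ is thus a polynomial, of bounded degree and with bounded coefficients, in the values of the forms. Those values are bounded, so the quantity changes by $O(\delta)$ when $U$ is replaced by $\widetilde U$.

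A polynomial in $w$ of degree at most $D$ is determined linearly by its values on $\{0,\dots,D\}^r$. Hence all labeled moments of $Z'_U$ and $Z'_{\widetilde U}$ of degree at most $D$ agree within $O(\delta)$. In the same way, $\|\widetilde U^\top\widetilde U-I\|=O(\delta)$. For small $\delta$, Lemma 4.4(3) and Lemma 4.6 give $d_{\rm BL}(Z'_U,Z'_{\widetilde U})\le\varepsilon$.

The algorithm outputs the frame $U'=\widetilde U(\widetilde U^\top\widetilde U)^{-1/2}$ for every listed $\widetilde U$ of full rank. For the matrix above, $\|U'-\widetilde U\|=O(\delta)$. Since $\mathbb E_{Z'}xx^\top\preceq6R^2I$, this replacement costs at most another $\varepsilon$ for small $\delta$. Finally, the points outside $Z'$ contribute at most $3\varepsilon$ to $d_{\rm BL}(Z_U,Z_{U'})$. ∎

## 5 Conclusion

The spectrum of the augmentation graph, restricted to polynomial features, can certify that a dataset is easy for nonconvex optimization over projections. This gives approximation schemes for projection pursuit, narrow networks and proper agnostic learning without Gaussian or product structure. It remains open whether the exponent can be made polynomial in $1/\varepsilon$, and whether the running time can be polynomial in the number of clusters.

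## A Proofs for Section 4.1

All polynomials in this appendix have degree at most $D$. We use the constants

$$
\alpha=\frac{\varepsilon}{4m},\qquad J=\Big\lceil\frac2\alpha\Big\rceil+1,\qquad L=\frac{16}{\sqrt{\alpha\varepsilon}},\qquad\beta=\frac{\alpha\varepsilon}4,
$$

$$
\Lambda=\frac{4(JL+4)^2}{\alpha^2\beta},\qquad R=20\sqrt{B\Lambda/\alpha}.
$$

They do not depend on $D$, and $R^2\ge b(1+\Lambda)$.

### A.1 Representative samples

Call a multiset $G$ *representative* for $\mu$ if $\mathbb E_Gp^2\le2\,\mathbb E_\mu p^2$ for every polynomial $p$.

**Lemma A.1.** *Under Assumption 3.4 with $n\ge d^C$, the following holds with probability at least $0.995$. The dataset contains at most $m$ disjoint multisets $G_i$, each representative for a component and of size at least $\alpha n$, whose total size is at least $(1-2\varepsilon)n$.*

*Proof.* Condition on the component from which each sample is drawn. Ignore the components with fewer than $\varepsilon n/(2m)$ samples. This loses at most $\varepsilon n/2$ points.

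Consider a remaining component $\mu$ with $n'$ samples. Let $\phi=(\phi_1,\dots,\phi_M)$ be an orthonormal basis of the polynomials in $L^2(\mu)$, so that $M\le(d+1)^D$. Polynomials of norm zero form a finite-dimensional space and almost surely all vanish on the sample.

Put $\eta=\varepsilon/4$, and let $G$ consist of the samples with $\|\phi(x)\|^2\le M/\eta$. By Markov's inequality and a Chernoff bound, $|G|\ge(1-2\eta)n'$ except with probability $e^{-\eta n'/3}$.

The random matrix $\phi\phi^\top\mathbf 1\{\|\phi\|^2\le M/\eta\}$ has mean at most $I$, and its expected squared Euclidean norm is at most $M^2/\eta$. By Chebyshev's inequality, its sample average is at most $\frac54I$ except with probability $16M^2/(\eta n')$.

On these two events, $G$ is representative and $|G|\ge\alpha n$. The trimming loses at most $\varepsilon n/2$ points in total. A union bound over the components finishes the proof. ∎

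We say that $S\subseteq Z$ *holds* $G$ if $|S\cap G|\ge\frac34|G|$.

**Lemma A.2.** *Let $G$ be representative for a $B$-connected $\mu$, with $|G|\ge\alpha n$, and suppose that $S$ holds $G$. For every polynomial $p$:*

1. *at least $\alpha n/2$ points of $S$ satisfy $|p(x)-\mathbb E_\mu p|\le3\sqrt{\operatorname{Var}_\mu p}$;*
2. *$(\mathbb E_\mu p)^2\le\frac4\alpha\mathbb E_Sp^2+18\operatorname{Var}_\mu p$;*
3. *$\operatorname{Var}_\mu p\le\mathcal E_S^b(p)/\alpha$.*

*Proof.* By Markov's inequality, the bound in (1) fails on at most $\frac29|G|$ points of $G$. Since $\frac34-\frac29>\frac12$, part (1) follows. At each point counted in (1), we have $(\mathbb E_\mu p)^2\le2p(x)^2+18\operatorname{Var}_\mu p$. Averaging over these points gives (2).

For (3), let $Q_j=\mathbb E_\mu\|\nabla^jp\|^2$. Applying (2) and connectedness to each entry of $\nabla^jp$ gives

$$
Q_j\le\frac4\alpha\,\mathbb E_S\|\nabla^jp\|^2+19\sum_{i\ge1}B^iQ_{j+i}.
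$$

Let $W=\sum_{j\ge1}b^jQ_j$, which is a finite sum. Since $b=40B$, multiplying by $b^j$ and summing yields $W\le\frac4\alpha\mathcal E_S^b(p)+\frac{19}{39}W$. Thus $W\le\frac8\alpha\mathcal E^b_S(p)$. Connectedness gives $\operatorname{Var}_\mu p\le W/40$, which proves (3). ∎

### A.2 Proof of Theorem 4.2

**The algorithm.** Start with the single cell $Z$. Whenever a cell has fewer than $\alpha n/2$ points, discard it. On each remaining cell $S$, minimize the spectral contrastive loss as in Section 3.1.

If the largest ratio $\operatorname{Var}_Sp/\mathcal E^b_S(p)$ is at most $\Lambda$, the cell is finished. Otherwise, scale the maximizer so that

$$
\mathcal E^b_S(p)=\alpha\qquad\text{and}\qquad\operatorname{Var}_Sp>\alpha\Lambda .
$$

Let $t_-$ and $t_+$ be the $\lceil\alpha n/4\rceil$-th smallest and largest values of $p$ on $S$. Since $|S|\ge\alpha n/2$, we have $t_-\le t_+$. Perform one of the following steps, and repeat.

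- **Cut.** Suppose $t_+-t_-\ge JL$. One of the $J$ intervals $[t_-+(i-1)L,\ t_-+iL)$ contains $p(x)$ for fewer than $\alpha n/2$ points of $S$. Split $S$ by thresholding $p$ at the midpoint $\tau$ of that interval.
- **Delete.** Otherwise, delete one point of $S$, chosen with probability proportional to $(p(x)-t_-)^2$.

At the end, discard every cell whose mean has norm greater than $R$.

Both parts of a cut have at least $\alpha n/4$ points when they are created. The tree of cuts therefore has at most $4/\alpha$ leaves, and there are at most $4/\alpha$ cuts. There are at most $n$ deletions. So the algorithm runs in polynomial time and returns at most $2/\alpha=8m/\varepsilon$ cells, all of which satisfy Definition 4.1.

**Few points are lost.** Fix one multiset $G$ from Lemma A.1, with component $\mu$. Initially, $Z$ contains all of $G$. Consider a step on a cell $S$ that holds $G$. By Lemma A.2, $\operatorname{Var}_\mu p\le1$, and at least $\alpha n/2$ points of $S$ have $p(x)$ within $3$ of $\mathbb E_\mu p$.

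In a cut, the chosen interval cannot contain all of these values. Hence $|\mathbb E_\mu p-\tau|\ge L/2-3\ge L/4$. We follow the part on the same side of $\tau$ as $\mathbb E_\mu p$. Since $G$ is representative, at most $32|G|/L^2$ of its points lie on the other side. Over all cuts, the loss is at most $\frac4\alpha\cdot\frac{32}{L^2}|G|=\varepsilon|G|/2$.

In a deletion, fewer than $\alpha n/2$ points of $S$ have values outside $[t_-,t_+]$. Hence $|\mathbb E_\mu p-t_-|\le JL+3$, and

$$
\sum_{x\in G}(p(x)-t_-)^2\le2n(JL+4)^2,\qquad\sum_{x\in S}(p(x)-t_-)^2\ge|S|\operatorname{Var}_Sp\ge\frac{\alpha^2\Lambda n}2 .
$$

The deleted point therefore belongs to $G$ with conditional probability at most $\beta$. The number of such losses is stochastically dominated by a $\mathrm{Binomial}(n,\beta)$ variable. Except with probability $e^{-\beta n/3}$, it is at most $2\beta n\le\varepsilon|G|/2$.

On this event, induction on the steps shows that the cell we follow always contains at least $(1-\varepsilon)|G|$ points of $G$. It therefore always holds $G$, and it is never discarded for its size.

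When this cell $S$ is finished, apply Lemma A.2(2) to $p(x)=\langle u,x-\mathbb E_Sx\rangle$ with $u$ a unit vector. This gives

$$
\|\mathbb E_\mu x-\mathbb E_Sx\|^2\le4b\Lambda/\alpha+18B .
$$

Since $\|\mathbb E_\mu x\|\le\sqrt B$, we get $\|\mathbb E_Sx\|\le R$, so the cell is kept.

For $n\ge d^C$, a union bound over the $G_i$ shows that with probability at least $0.99$ the cells contain at least $(1-\varepsilon)(1-2\varepsilon)n\ge(1-3\varepsilon)n$ points. ∎

## B Proofs for Section 4.2

We prove Lemma 4.4. All expectations in this appendix are over $S$.

**Appell polynomials.** The map $p\mapsto(\mathbb E\nabla^jp)_{j\ge0}$ is triangular with respect to degree. It is therefore a bijection from polynomials to finitely supported sequences of symmetric tensors. For a symmetric tensor $T$ of order $j$, let $\mathcal A_j(T)$ be the polynomial whose expected $j$-th derivative is $T$ and whose other expected derivatives vanish. It has degree at most $j$, and every polynomial satisfies

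$$
p=\sum_j\mathcal A_j(\mathbb E\nabla^jp).\tag{1}
$$

We claim that

$$
\mathbb E\,\mathcal A_j(T)^2\le R^{2j}\|T\|^2\qquad(0\le j\le D).\tag{2}
$$

Let $a_j$ be the maximum of the left side over $\|T\|=1$, so that $a_0=1$. For $j\ge1$, the polynomial $\mathcal A_j(T)$ has mean zero, and $\partial_i\mathcal A_j(T)=\mathcal A_{j-1}(T[e_i])$. The spectral gap gives

$$
a_j\le\Lambda\sum_{i=1}^jb^ia_{j-i}.
$$

By induction $a_j\le(b(1+\Lambda))^j$, which proves (2).

**Proof of part (2).** Define $H_{a,j}$ by $\langle H_{a,j},T\rangle=\mathbb E[\mathbf 1\{y=a\}\mathcal A_j(T)]$. By (2) and Cauchy–Schwarz, $\|H_{a,j}\|\le R^j$. The stated identity follows from (1) with $p=\langle u,x\rangle^l$.

**Proof of part (1).** The case $j=1$ is the bound on the mean. Higher cumulants and inequality (2) are unchanged by translation, so we may assume $\mathbb Ex=0$. Let $K(\theta)=\log\mathbb Ee^{\langle\theta,x\rangle}$. As power series in $\theta$,

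$$
e^{\langle\theta,x\rangle-K(\theta)}=\sum_j\mathcal A_j(\theta^{\otimes j})(x),
$$

because the expected $i$-th derivative in $x$ of the left side is $\theta^{\otimes i}$. Multiplying the left side by $x$ and averaging gives $\nabla K$. Multiplying it by $xx^\top$ and averaging gives $\nabla^2K+\nabla K\nabla K^\top$.

Write $\Gamma_j(T)=K_{j+1}[T]/j!$, and note that $\Gamma_0=0$. Comparing terms of equal degree gives, for symmetric $T$ of order $j\ge1$,

$$
\mathbb E[x\,\mathcal A_j(T)]=\Gamma_j(T),\tag{3}
$$

$$
\mathbb E[xx^\top\mathcal A_j(T)]=\frac{K_{j+2}[T]}{j!}+\sum_{i=1}^{j-1}(\Gamma_i\otimes\Gamma_{j-i})(T).\tag{4}
$$

Since $\langle u,x\rangle=\mathcal A_1(u)$, equations (2) and (3) give $\|\Gamma_j\|_{\rm op}\le R^{j+1}$. This is the required bound on the first flattening of $K_{j+1}$.

For a symmetric matrix $M$, the centered version of $x^\top Mx$ is $\mathcal A_2(2M)$. As $\mathcal A_j(T)$ has mean zero, (2) shows that the left side of (4) has Euclidean norm at most $2R^{j+2}\|T\|$. Each term of the sum in (4) has norm at most $R^{j+2}\|T\|$. Hence

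$$
\|K_{j+2}[T]\|\le(j+1)!\,R^{j+2}\|T\|,
$$

which is the required bound on the second flattening.

**Proof of part (3).** Let $t=\langle u,x-\mathbb Ex\rangle$ with $u$ a unit vector. Expand $t^l$ by (1), multiply by $t$, and use (3). For $l<D$ this gives

$$
\mathbb Et^{l+1}=\sum_{j=1}^l\frac{l!}{(l-j)!}\,\mathbb E[t^{l-j}]\,\langle u,\Gamma_j(u^{\otimes j})\rangle .
$$

By induction, $|\mathbb Et^l|\le l!\,R^l$ for $l\le D$. Restoring the mean,

$$
\mathbb E\langle u,x\rangle^l\le\sum_{i=0}^l\binom li\,i!\,R^l\le e\,l!\,R^l .
$$

Finally, all the tensors are obtained from the labeled moments of $S$ of degree at most $D$ by polynomially many arithmetic operations. ∎

## C Proofs for Section 4.3

### C.1 Test vectors from random contractions

We use the following inequality for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1). Let $A_i$ be $d_1\times d_2$ matrices with $\sum_iA_iA_i^\top\preceq I$ and $\sum_iA_i^\top A_i\preceq I$. If the $g_i$ are independent standard Gaussians, then

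$$
\mathbb E\Big\|\sum_ig_iA_i\Big\|_{\rm op}\le\sqrt{2\log(d_1+d_2)} .
$$

**Lemma C.1.** *Fix $j\ge3$ and $\gamma,\eta\in(0,1)$. Let $T$ be tame of order $j$, and let $A(z)$ be the $N\times N^{j-2}$ flattening of $T[z]$. In time $N^{O(1)}$ one can compute a subset $\mathcal B_T$ of the unit ball such that, with probability at least $1-\eta$,*

$$
\max_{w\in\mathcal B_T}\langle w,z\rangle\ge\|A(z)\|_{\rm op}-6\gamma\qquad\text{for all }\|z\|\le1 .
$$

*Proof.* Let $A_i=A(e_i)$, and let $F_1,F_2$ be the two flattenings in Definition 4.3. By symmetry of $T$,

$$
\sum_iA_iA_i^\top=F_1F_1^\top\preceq I,\qquad\sum_iA_i^\top A_i=F_2^\top F_2\preceq I .
$$

Hence $\mathbb E\|A(g)\|_{\rm op}\le\omega:=\sqrt{2j\log N}$ for a standard Gaussian vector $g$.

Put $\sigma=\gamma/(2\omega)$ and $\mathcal C=\{\xi:\|A(\xi)\|_{\rm op}\le\gamma\}$. By Markov's inequality, $\Pr[\sigma g\in\mathcal C]\ge1/2$. Since $\mathcal C$ is symmetric, for $\|z\|\le1$ we have

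$$
\Pr[\sigma g\in z+\mathcal C]=e^{-\|z\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1\{\sigma g\in\mathcal C\}\cosh(\langle z,g\rangle/\sigma)\big]\ge\tfrac12N^{-4j/\gamma^2}=:\pi_0 .
$$

Take a maximal subset $\mathcal N$ of the unit ball whose points are more than $2\gamma$ apart in the seminorm $\|A(\cdot)\|_{\rm op}$. The sets $z+\mathcal C$ with $z\in\mathcal N$ are disjoint, so $|\mathcal N|\le1/\pi_0$.

Draw $\lceil\pi_0^{-1}\log(1/(\pi_0\eta))\rceil$ independent vectors $\xi=\sigma g$. With probability at least $1-\eta$, they hit each of these sets. In that case every $z$ in the unit ball has a sampled $\xi$ with $\|A(\xi)-A(z)\|_{\rm op}\le3\gamma$.

For each sample, let $(u,u')$ be a top singular pair of $A(\xi)$, and put $w=F_1(u\otimes u')$ into $\mathcal B_T$. Then $\|w\|\le1$. For $z$ as above,

$$
\langle w,z\rangle=u^\top A(z)u'\ge\|A(\xi)\|_{\rm op}-3\gamma\ge\|A(z)\|_{\rm op}-6\gamma .\qquad∎
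$$

### C.2 Proof of Theorem 4.5

Let $h$ be a large constant integer, and put $\gamma=h^{-1/2}$. In the error bounds below, $O(\cdot)$ hides constants that depend only on $k$ and $D$. Let $M_1,\dots,M_{k'}$ be the given tensors of order two. We add the zero matrix if there are none.

**Step 1: candidate covariances.** Fix a $\gamma$-net, in the $\ell_1$ norm, of the $\ell_1$ unit ball of $\mathbb R^{k'}$. For $\lambda$ in the net, put $M_\lambda=\sum_i\lambda_iM_i$. Choose orthonormal eigenvectors for the $h$ largest positive eigenvalues of $M_\lambda$, or for all positive eigenvalues if there are fewer than $h$. Let $P_\lambda$ be the projection onto their span.

The candidate covariances are the convex combinations of the matrices $P_\lambda/h$ whose weights lie in a fixed $\ell_1$ $\gamma$-net of the simplex. There are constantly many candidates, and each candidate $\Sigma$ satisfies

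$$
0\preceq\Sigma\preceq\gamma^2I,\qquad\operatorname{Tr}\Sigma\le1,\qquad\|\Sigma\|\le\gamma .\tag{5}
$$

Suppose that $\|z\|\le1$ and $\|P_\lambda z\|^2\le\gamma$ for all $\lambda$ in the net. We claim that some candidate satisfies

$$
|z^\top M_iz-\operatorname{Tr}(M_i\Sigma)|\le4\gamma\qquad\text{for all }i.\tag{6}
$$

To see this, put $c=(z^\top M_iz)_i$ and $c_\lambda=(\operatorname{Tr}(M_iP_\lambda)/h)_i$. All entries of these vectors lie in $[-1,1]$. Every eigenvalue of $M_\lambda$ on the orthogonal complement of the range of $P_\lambda$ is at most $\operatorname{Tr}(M_\lambda P_\lambda)/h$, and this number is nonnegative. Since $\|M_\lambda\|_{\rm op}\le1$, it follows that

$$
\langle\lambda,c\rangle=z^\top M_\lambda z\le\gamma+\langle\lambda,c_\lambda\rangle .
$$

Thus for every $\lambda'$ in the $\ell_1$ unit ball, a nearest net point $\lambda$ satisfies $\langle\lambda',c-c_\lambda\rangle\le3\gamma$. By the minimax theorem, $c$ is within $\ell_\infty$ distance $3\gamma$ of the convex hull of the $c_\lambda$. Rounding the weights to the net proves (6).

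**Step 2: candidate means.** Let $\mathcal B$ consist of the following vectors:

- the sets $\mathcal B_T$ from Lemma C.1, with $\eta=1/(200k)$, for the tensors of order at least three;
- the tensors of order one, with both signs;
- the eigenvectors chosen in Step 1, with both signs.

Start from $a=0$. A *move* replaces $a$ by $a+w/h$, where $w\in\mathcal B\cup\{\pm M_ia/2:i\le k'\}$. The candidate means are the vectors of norm at most $2$ reached in at most $h^2$ moves. There are $N^{O(1)}$ of them.

Assume that all applications of Lemma C.1 succeed, and fix $v$ with $\|v\|\le1$. Make moves for as long as some available $w$ has $\langle w,v-a\rangle>1/h$. Inductively $\|v-a\|\le1$, so $\|a\|\le2$ and $\|w\|\le1$. Each move decreases $\|v-a\|^2$ by more than $1/h^2$.

The process therefore stops at a candidate mean $a$ for which $z=v-a$ satisfies $\langle w,z\rangle\le1/h$ for every available $w$. In particular, $\|P_\lambda z\|^2\le1/h\le\gamma$ for every $\lambda$ in the net, so (6) holds for some candidate $\Sigma$. We now compare $T(v)$ with $T(a)$ for each tensor.

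- If $T$ has order one, then $|T(v)-T(a)|\le1/h$.
- If $T=M_i$, then $|2\langle M_ia,z\rangle|\le4/h$. By (6), $T(v)=T(a)+\operatorname{Tr}(M_i\Sigma)+O(\gamma)$.
- If $T$ has order $j\ge3$, then $\|A(z)\|_{\rm op}\le7\gamma$ by Lemma C.1. Differentiating along the segment from $a$ to $v$, which lies in the ball of radius $2$, gives $|T(v)-T(a)|\le7j2^{j-1}\gamma$.

**Step 3: rounding.** For any candidate pair $(a,\Sigma)$, let $\xi\sim\mathcal N(0,\Sigma)$. By (5), each fixed moment of $\|\xi\|$ is $O(1)$. A tame tensor of order $j$ has $\|\nabla T(x)\|\le j\|x\|^{j-1}$. The Gaussian Poincaré inequality and (5) therefore give

$$
\operatorname{Var}T(a+\xi)=O(\gamma^2).
$$

The mean of $T(a+\xi)$ is $T(a)$ in order one, and it is $T(a)+\operatorname{Tr}(M_i\Sigma)$ when $T=M_i$. In order $j\ge3$, the second flattening bound gives $\|\nabla^2T(x)\|\le j^2\|x\|^{j-2}$ in the Euclidean norm. Hence, by (5),

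$$
|\mathbb E\,T(a+\xi)-T(a)|=\left|\frac12\int_0^1\mathbb E\big\langle\Sigma,\nabla^2T(a+\sqrt t\,\xi)\big\rangle\,dt\right|=O(\gamma).
$$

For the pair found in Step 2, we conclude that $\mathbb E\,T_i(a+\xi)=T_i(v)+O(\gamma)$ for all $i$.

By Chebyshev's inequality, with probability at least $1/2$ all $k$ values $T_i(a+\xi)$ are within $O(\gamma)$ of their means. This event depends only on the candidate pair and the draw, and not on $v$.

Let $\mathcal V$ contain a large constant times $\log N$ independent draws of $a+\xi$ for each candidate pair. With probability at least $0.995$, every pair has a successful draw. Together with Lemma C.1, the total failure probability is at most $0.01$. Choosing $h$ large enough makes the error at most $\delta$. ∎

## D Proofs for Section 3

### D.1 Proof of Corollary 3.6

With probability at least $0.98$, the algorithm of Theorem 3.5 returns a correct list. Its retained set satisfies $\mathbb E_{Z'}xx^\top\preceq6R^2I$. Hence, for every frame $U$, all but a $4\varepsilon$ fraction of $Z$ has $\|U^\top x\|^2\le6rR^2/\varepsilon$.

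By uniform continuity, a fixed finite set $\Theta_0\subset\Theta$ approximates every $\ell_\theta$ within $\varepsilon$ on this ball. Return the best pair in $\mathcal U\times\Theta_0$. Replacing an optimal frame by a listed one costs at most $5\varepsilon$. Replacing the optimal parameter by one in $\Theta_0$ costs at most another $5\varepsilon$. ∎

### D.2 Proof of Theorem 3.7

We use two standard facts (Lovász and Vempala, 2007). A one-dimensional log-concave density with variance $1$ is bounded by $1$, and it has exponentially decaying tails with universal constants.

**Whitening.** Let $\Sigma$ be the covariance of the mixture. The conditioning assumption gives $\Sigma/(2\kappa)\preceq\Sigma_i\preceq\kappa\Sigma$ for all $i$. In isotropic position the mixture therefore has $\mathbb E\|x\|^4=O_\kappa(d^2)$. By Chebyshev's inequality, whitening with a separate sample of polynomial size makes its mean have norm at most $1$ and its covariance lie between $I/2$ and $2I$, with probability at least $0.99$. The class $\mathcal H_F$ is invariant under this change of coordinates.

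After whitening, each component has mean of norm $O(\kappa)$ and covariance between $I/(4\kappa)$ and $2\kappa I$. By Example 3.3, Assumption 3.4 holds with $B=O(\kappa^2)$. Moreover, every slab of half-width $\tau$ has probability at most $4\tau\sqrt\kappa$.

**The algorithm.** Let $\tau$ be a small constant. Draw a labeled sample $Z$ of polynomial size, and run Theorem 3.5 with $q=2$ and accuracy parameter $\tau^2$. Slabs and the class $\mathcal H_F$ have VC dimension $O_r(d)$. With probability at least $0.99$, all empirical slab masses and all empirical errors are thus within $\tau$ of their population values.

For each $U'\in\mathcal U$, minimize the empirical error over $\mathcal H_F$ on the projected sample in $\mathbb R^r$. This takes time $n^{O(r^2)}$, by enumerating the dichotomies of each halfspace. Return the best classifier found, which belongs to $\mathcal H_F$ on $\mathbb R^d$.

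**Analysis.** Any $h\in\mathcal H_F$ can be written as $h(x)=h_0(U^\top x)$, where $U$ is a frame and $h_0$ is $F$ applied to $r$ halfspaces of $\mathbb R^r$. Define

$$
\ell(t,y)=\max\big\{0,\ \tau-\operatorname{dist}(t,\{h_0\ne y\})\big\}.
$$

This function is $1$-Lipschitz in $t$ and takes values in $[0,\tau]$. It equals $\tau$ when $h_0(t)\ne y$. When $h_0(t)=y$, it vanishes unless $t$ is within distance $\tau$ of one of the $r$ hyperplanes.

Choose $U'\in\mathcal U$ with $d_{\rm BL}(Z_U,Z_{U'})\le5\tau^2$. Then

$$
\Pr_Z[h_0(U'^\top x)\ne y]\le\frac{\mathbb E_{Z_U}\ell+5\tau^2}{\tau}\le\Pr_Z[h(x)\ne y]+O(r\tau\sqrt\kappa).\tag{7}
$$

The returned classifier has empirical error at most the left side of (7). Taking $\tau$ to be a small multiple of $\varepsilon/(r\sqrt\kappa)$ finishes the proof. ∎

### D.3 Proof of Theorem 3.8

If $\|z\|>\varepsilon^{-1/2}$, the depth of $z$ is at most $\varepsilon$ by Chebyshev's inequality, and we output $0$. Otherwise $X-z$ satisfies Assumption 3.4 with $m=1$ and $B=O(1+1/\varepsilon)$. Run Theorem 3.5 on samples of $X-z$, with $r=q=1$ and accuracy parameter $\tau^2$.

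Apply the argument for (7) to each half-line and to its complement. Together with uniform convergence over halfspaces, it shows that for every unit $u$ there is $u'\in\mathcal U$ with

$$
\sup_t\big|\Pr[\langle u,X-z\rangle\ge t]-\Pr[\langle u',X-z\rangle\ge t]\big|=O(\tau).\tag{8}
$$

The least empirical value of $\Pr[\langle u',X-z\rangle\ge0]$ over $u'\in\mathcal U$ is therefore within $O(\tau)$ of the depth. This proves part (1).

For part (2), take $z=0$. All unit marginals of $X$ have uniformly exponential tails. For a small enough constant $\tau$, (8) therefore implies

$$
|\mathbb E\langle u,X\rangle^l-\mathbb E\langle u',X\rangle^l|\le\varepsilon/2 .
$$

By Chebyshev's inequality and a union bound, a fresh sample of polynomial size estimates the $l$-th moment within $\varepsilon/4$ for all $u'\in\mathcal U$, with probability at least $0.99$. The direction with the largest estimate is optimal up to additive error $\varepsilon$. Since the optimum is at least $1$, it is also optimal up to a factor $1-\varepsilon$. ∎
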